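# The Minimax Rate of Private and Byzantine-Resilient Decentralized Optimization under the Polyak–Łojasiewicz Condition without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonconvex optimization under the Polyak–Łojasiewicz (P-Ł) condition over networks with eavesdroppers and Byzantine agents. For this problem, Hu et al. obtain an error bound whose limit contains both the privacy noise and the sampling noise, and their end-to-end privacy guarantee needs bounded gradients. We give an algorithm whose entire infinite run is $(\varepsilon,\delta)$-differentially private for arbitrary data. Suppose that the stochastic gradients are Lipschitz in mean square and have variance $\sigma^2$. After a burn-in, the optimal gap with $K$ samples per agent is, up to logarithmic factors,

$$\frac{\sigma^2}{\nu\varepsilon K}\Big(\sqrt{\frac nR}+\chi\Big)+\frac{\chi\zeta^2}{\nu}.$$

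Here $n$ is the dimension, $R$ the number of reliable agents, $\nu$ the P-Ł constant, $\zeta^2$ the heterogeneity, and $\chi\le1/16$ the ratio of Byzantine weight to spectral gap. The condition number affects only the burn-in. We prove a matching lower bound for all interactive private protocols, and both bounds extend to noise of infinite variance.

## I. Introduction

Agents in a decentralized system learn a common model by exchanging messages with their neighbors. These messages can reveal private data, and some neighbors may falsify them. The two defenses interact, because noise that hides a sample also hides an attack. This paper determines the resulting loss of accuracy when the gradient noise satisfies only a moment bound.

**Table I. Comparison with related research** (DP: differential privacy; BR: Byzantine resilience).

| References | Structure | Cost function | Gradient assumption | DP | BR |
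|---|---|---|---|---|---|
| [6], [7] | server | strongly convex or nonconvex | bounded gradients | end-to-end | yes |
| [4] | server | nonconvex or P-Ł | bounded variance | no | yes |
| [12] | one data holder | convex | bounded moments | end-to-end | no |
| [14] | one data holder | includes P-Ł | bounded gradients | end-to-end | no |
| [2], [3] | decentralized | nonconvex | bounded variance | no | yes |
| [1] | decentralized | P-Ł | bounded variance | per iteration | yes |
| This paper | decentralized | P-Ł | central moment of order $\alpha\in(1,2]$ | end-to-end | yes |

### A. Literature Review

He et al. [2] introduced self-centered clipping (SCC) for resilient gossip. Gaucher et al. [3] gave a computable clipping radius with a nearly optimal breakdown point. With a server, Ruan et al. [4] obtain the rate $O(1/K)$ under the P-Ł condition, up to a heterogeneity floor of the kind shown to be unavoidable in [5]. These works do not address privacy.

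Allouah et al. [6] and Xiang et al. [7] prove upper and lower bounds for private and resilient learning with a server. Both assume bounded gradients, and [7] leaves the removal of that assumption open in its model. Islamov et al. [8] weaken the assumptions for server-based training. Ye et al. [9] treat decentralized strongly convex problems.

The closest work is that of Hu et al. [1]. Their algorithm DP-SCC-PL adds Gaussian noise of variance $\varpi^2$ to each gradient and then applies SCC. If SCC has a contraction constant $\rho=O(R^{-1/2})$, their Theorem 2 bounds the gap of the best averaged iterate by

$$O(1/\ln K)+O\big(\rho^2(\varpi^2+\sigma^2+\zeta^2)+\varpi^2\big).\tag{1}$$

Their Theorem 3 gives the rate $O(1/K)$ with a larger limit. Their end-to-end privacy result, Theorem 5, assumes bounded gradients and has a budget that grows with $K$.

For a single data holder, privacy under moment bounds has been studied for mean estimation [10], [11], convex optimization [12], and P-Ł problems [13]. Menart et al. [14] use private gradient differences for Lipschitz losses under the Kurdyka–Łojasiewicz condition. Cheu et al. [15] showed that local privacy amplifies manipulation. For scalar mean estimation with one sample per agent, the analogue of our rate appears in Zhou and Zhang [16].

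### B. Motivation and Challenge

A stated aim of [1] is to dispense with bounded gradients. We ask what accuracy is then possible when the whole run must be private. There are three difficulties:

- An unbounded gradient must be truncated around an unknown center, and the resulting bias does not average out across agents.
- Distance-based aggregation lets an attacker hide within the full norm of the privacy noise, which grows as $\sqrt n$.
- Dividing the samples among the descent steps costs a factor of the condition number.

### C. Statement of Contribution

1. We replace (1) by a last-iterate bound whose limit contains neither the sampling noise nor the privacy noise (Theorem 1). The rate is $O(1/K)$ for finite variance, and the network condition does not deteriorate with $R$.
2. The entire run has one fixed privacy budget, with no assumption on the data (Theorem 2).
3. We prove a lower bound for all interactive private protocols (Theorem 3). It matches Theorem 1 up to logarithmic factors. Under a variance bound, privacy therefore reduces the speedup from $R$ to $\sqrt R$, and it couples with resilience through the product $\chi/\varepsilon$.

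To our knowledge, this minimax rate is new even for systems with an untrusted server. The subroutines adapt known ideas, which are credited where they are introduced.

### D. Organization

Section II specifies the problem, and Section III presents the algorithm. Section IV states the results, and Section V concludes. All proofs are in the Appendix. The paper is theoretical and reports no experiments.

## II. Preliminaries

### A. Basic Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. The reliable agents form the set $\mathcal R$, with $R=|\mathcal R|$, and $\operatorname{av}_i$ is the average over $i\in\mathcal R$. For a family $x=(x_i)_{i\in\mathcal R}$, put

$$\bar x=\operatorname{av}_i x_i,\qquad D(x)=\operatorname{av}_i\|x_i-\bar x\|^2 .$$

We write $\operatorname{Clip}(z,\tau)$ for the projection of $z$ onto the ball of radius $\tau$ about the origin.

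A finitely supported nonnegative measure $p$ on $\mathbb R^n$ has mass $|p|$ and mean $\mu(p)=|p|^{-1}\int y\,dp$. The largest eigenvalue of $\int(y-\mu(p))(y-\mu(p))^\top dp$ is denoted by $\lambda(p)$.

### B. System Model and Adversary Definition

Agents communicate synchronously over a fixed undirected graph with nonnegative weights satisfying $\sum_jw_{ij}=1$. A fixed unknown set $\mathcal B$ of agents is Byzantine. These agents may collude and send different arbitrary messages to different neighbors. In the utility analysis, they know everything except the samples and coins that have not yet been drawn.

As in [1], let $\tilde W$ be the restriction of $(w_{ij})$ to $\mathcal R$, with $\sum_{j\in\mathcal B}w_{ij}$ added to the $i$-th diagonal entry.

**Assumption 1 (Network).** The matrix $\tilde W$ is doubly stochastic, as it is for symmetric weights. The agents know $b>0$, $\gamma\in(0,1]$ and $N\in[R,2R]$ such that

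$$\max_{i\in\mathcal R}\sum_{j\in\mathcal B}w_{ij}\le b,\qquad \Big\|\tilde W-\tfrac1R\mathbf 1\mathbf 1^\top\Big\|\le1-\gamma,\qquad \chi:=\frac b\gamma\le\frac1{16}.$$

An *environment* of agent $i$ is any randomized strategy for all the other agents that accesses the data of $i$ only through the messages of $i$. Output models count as messages.

**Definition 1 (End-to-end privacy).** A protocol is $(\varepsilon,\delta)$-private if, for every reliable agent, every environment, and every two data sequences of that agent differing in one sample, the laws $P,P'$ of the full transcript satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

This covers eavesdroppers on all links and any coalition of curious agents. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, and $\hat\varepsilon:=\varepsilon/\sqrt{\ln(2/\delta)}$.

### C. Problem Formulation

The reliable agents minimize

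$$f(x)=\operatorname{av}_if_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi),\qquad x\in\mathbb R^n .$$

All samples are independent, and $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$.

**Assumption 2 (Smoothness and P-Ł condition).** Each $\nabla f_i$ is $L$-Lipschitz. The value $f^*=\inf f$ is finite, and $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x$, where $0<\nu\le L$. Put $\kappa=L/\nu$.

**Assumption 3 (Noise and heterogeneity).** There are $\alpha\in(1,2]$, $\sigma>0$ and $\zeta\ge0$ such that, for all $x$ and $i\in\mathcal R$,

$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^\alpha\le\sigma^\alpha,\qquad \operatorname{av}_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2 .$$

**Assumption 4 (Smoothness in mean).** For all $x,y$ and $i\in\mathcal R$,

$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^\alpha\le L^\alpha\|x-y\|^\alpha .$$

**Remark 1.** Assumption 3 is weaker than its counterpart in [1], which takes $\alpha=2$ and bounds the heterogeneity of every agent. Assumption 4 is not listed in [1], although the estimate of $V_1$ in the proof of its Theorem 2 applies smoothness to sampled gradients. We give a bound with this assumption and a bound without it.

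### D. Problem Reformulation

Each reliable agent holds its own model $x_i$. We evaluate these models by the consensus error $D(x)$ and by the optimal gap

$$\operatorname{Gap}(x)=\operatorname{av}_if(x_i)-f^* .$$

## III. Algorithm Development

The algorithm uses three subroutines.

**Private mean.** Given $z_1,\dots,z_B\in\mathbb R^n$ and a radius $\tau$, let $N_l=|\{l':\|z_{l'}-z_l\|\le\tau\}|$ and

$$s_l=\min\Big\{1,\frac4B\Big(N_l-\frac B2-1\Big)_+\Big\},\qquad s=\sum_ls_l .$$

Draw a centered Laplace variable $Z$ of scale $10/\varepsilon$. Put $\hat z=s^{-1}\sum_ls_lz_l$ if $s>0$ and $s+Z\ge B/2$, and put $\hat z=0$ otherwise. The output is

$$\operatorname{PM}(z_1,\dots,z_B;\tau)=\hat z+\mathcal N(0,\varpi^2\mathbf I),\qquad \varpi=\frac{140\,\tau}{\hat\varepsilon B}.\tag{2}$$

This is a soft form of FriendlyCore [17] with a propose-test-release step [18]. It needs no clipping center.

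**SCC round.** Agent $i$ holds $x_i$ and receives $x_j^i$ from each neighbor $j$. Following [3], let $\tau_i\ge0$ be the smallest radius such that the neighbors with $\|x^i_j-x_i\|>\tau_i$ have total weight at most $2b$. The agent sets

$$x_i^+=x_i+\frac18\sum_{j\ne i}w_{ij}\operatorname{Clip}(x_j^i-x_i,\tau_i).\tag{3}$$

**Gradient aggregation.** This subroutine turns private local gradients $y_i$ into vectors $a_i$. Put $\ell=\ln(n/\chi^2)$. Table II defines parameters $\eta$ and $\Lambda$ for each of three options.

**Table II. Aggregation options.**

| Option | Extra condition | $\eta$ | $\Lambda$ | Message size |
|---|---|---|---|---|
| A | none | $\chi$ | $\sqrt{n/N}+\sqrt{n\chi}$ | no messages |
| B | $\chi\ell\le1/128$ | $4\chi\ell$ | $\sqrt{n/N}+\chi\ell^{3/2}$ | $N/b$ weighted vectors |
| C | none | $\chi$ | $\sqrt{n/N}+\sqrt\chi$ | $5^n$ scalars |

*Option A* sets $a_i=y_i$.

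*Option B* relays and then filters. Agent $i$ starts with the unit point mass $q_i$ at $y_i$. In each of $m=\lceil\ell/\gamma\rceil$ rounds, it replaces $q_i$ by $\sum_jw_{ij}q_j$ and deletes the atoms of mass below $b/N$. A received message counts as zero unless it is a nonnegative measure of mass at most one with at most $N/b$ atoms.

The agent then sets $p=q_i$ and repeats the following while $|p|\ge1-2\eta$:

1. Record $p$, and stop if $\lambda(p)=0$.
2. Take a unit eigenvector $v$ for $\lambda(p)$, and put $\varphi(y)=\langle v,y-\mu(p)\rangle^2$.
3. Form $p'\le p$ of mass $3\eta$ by filling atoms in decreasing order of $\varphi$. Replace $p$ by $p-\varphi p'/\max_{\operatorname{supp}p}\varphi$.

The output $a_i$ is the mean of a recorded measure with the smallest $\lambda$. Each pass deletes an atom or ends the loop, so there are at most $N/b$ passes. The relay is a deterministic form of random-walk sampling [21], and the filter is of the standard spectral type [20].

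*Option C* fixes a $1/2$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\le5^n$. For each $v\in\mathcal U$, the agents apply $\lceil16\gamma^{-1}\ln(5^n/\chi)\rceil$ SCC rounds to the scalars $\langle v,y_i\rangle$ and obtain $o_{i,v}$. The output $a_i$ minimizes $\max_{v\in\mathcal U}|\langle v,a\rangle-o_{i,v}|$ over $a$.

For a sufficiently large absolute constant $C_0$, define

$$T=\lceil4\kappa\rceil,\qquad B_*=\Big\lceil\frac{\sqrt n}{\hat\varepsilon}(C_0\kappa)^{\frac{\alpha}{\alpha-1}}+\frac{C_0}{\varepsilon}\ln\frac{\kappa}{\chi\delta}\Big\rceil,\qquad K_0=TB_*,$$

$$\omega_*=\frac{\sqrt n}{\hat\varepsilon B_*},\qquad M_k=\Big\lceil\frac{C_0}{\gamma}\Big(k+\ln\frac1\chi\Big)\Big\rceil .$$

**Algorithm 1.** The initial models $x_i^{(0)}$ are arbitrary. In epoch $k=0,1,\dots$, each reliable agent does the following.

1. Set $x_{i,0}=x_i^{(k)}$, $B_k=2^kK_0$ and $\omega_k=\Lambda/(\hat\varepsilon B_k)$.
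2. Draw $B_k$ new samples. Let $y_i$ be the private mean of the vectors $\nabla f_i(x_{i,0};\xi)$ with radius $\sigma\omega_k^{-1/\alpha}$. Aggregate to obtain $a_i$.
3. For $t=0,\dots,T-1$:
   - Draw $B_*$ new samples. Let $v_{i,t}$ be the private mean of the vectors $\nabla f_i(x_{i,t};\xi)-\nabla f_i(x_{i,0};\xi)$ with radius $2L\|x_{i,t}-x_{i,0}\|\omega_*^{-1/\alpha}$.
   - Set $g_{i,t}=a_i+v_{i,t}$.
   - Obtain $x_{i,t+1}$ by applying $M_k$ SCC rounds to $x_{i,t}-g_{i,t}/L$.
4. Set $x_i^{(k+1)}=x_{i,T}$.

The *plain variant* uses no gradient differences. It takes $B_k=2^kB_*$, performs Step 2 anew at each $x_{i,t}$, and sets $g_{i,t}=a_i$.

**Remark 2.** The use of one accurate gradient per epoch, with growing batches, follows streaming variance reduction [19]. The choice of radius follows the balance between bias and noise in [10], [11], with $\sqrt n$ replaced by $\Lambda$. The algorithm needs neither $\zeta$, nor the horizon, nor a bound on the initial gradient.

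## IV. Theoretical Analysis

### A. Sketch of the Proof

With radius $\tau$ and $B$ samples, the private mean has bias of order $\sigma^\alpha/\tau^{\alpha-1}$. Its Gaussian noise, including what an attacker can hide in it, causes an error of order $\Lambda\tau/(\hat\varepsilon B)$ after aggregation. The radius in Step 2 equates these two quantities.

The errors of the gradient differences are proportional to the distance traveled within the epoch. The P-Ł contraction absorbs them, which is why $\kappa$ appears only in $K_0$.

### B. Consensus Analysis

**Lemma 1 (Repeated SCC).** Under Assumption 1, if $M$ SCC rounds transform $x$ into $x'$, then

$$D(x')\le e^{-\gamma M/16}D(x),\qquad \|\bar x'-\bar x\|^2\le64\chi D(x).$$

*Proof.* See Appendix A.

For a family $z$, define $\mathcal A(z)=\|\bar z\|^2+\chi\operatorname{av}_i\|z_i\|^2$.

**Lemma 2 (Gradient aggregation).** Let $y_i=\mu+z_i+n_i$, where $\mu$ and the $z_i$ are fixed and the $n_i$ are independent $\mathcal N(0,\varpi^2\mathbf I)$ vectors. Under Assumption 1, each admissible option in Table II satisfies

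$$\mathbb E\,\mathcal A\big((a_i-\mu)_i\big)\le C\big(\|\bar z\|^2+\eta\operatorname{av}_i\|z_i\|^2+\Lambda^2\varpi^2\big).$$

*Proof.* See Appendix B.

### C. Convergence Analysis

**Lemma 3 (Accuracy of the private mean).** Let $B\ge8$ and $\tau>0$. Let $z_1,\dots,z_B$ be i.i.d. with mean $\mu$ and $\mathbb E\|z_l-\mu\|^\alpha\le\omega\tau^\alpha$, where $\omega\le1/64$. Put $\pi_B=e^{-\varepsilon B/128}$. The error $e=\hat z-\mu$ satisfies

$$\|\mathbb Ee\|^2\le C\tau^2\omega^2+C\pi_B(\tau^2+\|\mu\|^2),$$

$$\mathbb E\|e\|^2\le C\tau^2(\omega^2+\omega/B)+C\pi_B(\tau^2+\|\mu\|^2).$$

*Proof.* See Appendix C.

Let $H=f(\bar x^{(0)})-f^*+\kappa L\,D(x^{(0)})$. For $K\ge4K_0$, put $J=\lfloor\log_2(K/K_0)\rfloor-1$. The first $J$ epochs use at most $2^{J+1}K_0\le K$ samples per agent.

**Theorem 1 (Last-iterate convergence).** Under Assumptions 1–4, Algorithm 1 with any admissible option satisfies, for every Byzantine strategy and every $K\ge4K_0$,

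$$\mathbb E\operatorname{Gap}(x^{(J)})\le C\left[H\Big(\frac{K_0}K\Big)^3+\frac{\sigma^2}\nu\Big(\frac{\Lambda}{\hat\varepsilon K}\Big)^{2-\frac2\alpha}+\frac{\eta\zeta^2}\nu\right].\tag{4}$$

Moreover, $\kappa L\,\mathbb ED(x^{(J)})$ is at most $(K_0/K)^2$ times the right side of (4).

Under Assumptions 1–3 alone, the plain variant satisfies both statements with $\Lambda$ replaced by $\kappa\Lambda$ in (4).

*Proof.* See Appendix D.

**Corollary 1 (Finite variance).** Under Assumptions 1–4 with $\alpha=2$ and $\chi\le1/N$, Option A gives

$$\mathbb E\operatorname{Gap}(x^{(J)})\le C\left[H\Big(\frac{K_0}K\Big)^3+\frac{\sigma^2\sqrt{n\ln(2/\delta)}}{\nu\varepsilon\sqrt R\,K}+\frac{\chi\zeta^2}\nu\right].$$

*Proof.* In this case $\Lambda\le2\sqrt{n/R}$. ∎

**Remark 3.** Corollary 1 covers all networks certified in [1]. Let $b_i=\sum_{j\in\mathcal B}w_{ij}$, and let $\gamma$ be the exact spectral gap. Corollary 1 of [1] certifies $\rho^2=16\max_i(1-\tilde w_{ii})b_i$. With the mixing parameter as used in its proofs, [1] requires $4\rho\sqrt R<1-(1-\gamma)^2\le2\gamma$. Since $1-\tilde w_{ii}\ge\gamma(1-1/R)$, this forces

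$$\frac{\max_ib_i}{\gamma}<\frac1{64(R-1)}\le\frac1N\qquad(R\ge2).$$

In this regime, Algorithm 1 exchanges only models. It uses $O(\kappa\gamma^{-1}\ln K\,\ln(K/\chi))$ communication rounds in total.

**Remark 4.** If $\zeta=0$, the bound (4) tends to zero under attack and with a fixed privacy budget. The exact convergence result of [1] requires both $\varpi=0$ and $\rho=0$.

### D. Privacy Analysis

**Theorem 2 (End-to-end privacy).** The infinite run of Algorithm 1, or of its plain variant, is $(\varepsilon,\delta)$-private. This holds for arbitrary data and losses.

*Proof.* See Appendix E.

### E. Optimality Analysis

Consider the complete graph on $N$ agents with off-diagonal weights $w\in(0,1/N]$. At most $N_b$ agents are Byzantine, where $1\le N_b\le N/17$. Assumption 1 holds with $b=N_bw$, $\gamma=(N-N_b)w$ and $\chi=N_b/(N-N_b)$.

**Theorem 3 (Lower bound).** Let $\varepsilon K\ge\sqrt{n/N}+\chi$ and $\delta\le\varepsilon/(8nNK)$. Consider any $(\varepsilon,\delta)$-private protocol on this graph with $K$ samples per agent and any finite number of rounds. For every $L\ge\nu$, there are an instance satisfying Assumptions 2–4 and a Byzantine strategy such that the output $x$ satisfies

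$$\mathbb E\operatorname{Gap}(x)\ge\frac c\nu\left[\sigma^2\Big(\frac{\sqrt{n/N}+\chi}{\varepsilon K}\Big)^{2-\frac2\alpha}+\chi\zeta^2\right].\tag{5}$$

In this instance, $\nu(f(0)-f^*)$ is at most the bracketed expression.

*Proof.* See Appendix F.

**Corollary 2 (Minimax rate).** Under Assumptions 1–4, one of the options achieves (4) with

$$\Lambda\le\sqrt{n/N}+12\chi\ell^{3/2},\qquad \eta\le4\chi\ell .$$

Hence, for parameters as in Theorem 3 and once the term $H(K_0/K)^3$ is dominated, (5) is the minimax rate up to powers of $\ln(n/\chi)$ and $\ln(2/\delta)$.

*Proof.* Use Option B if $\chi\ell\le1/128$. Otherwise $\sqrt\chi\le12\chi\sqrt\ell$, and Option C applies. ∎

**Remark 5.** Optimality is over the class defined by Assumptions 1–4. It is not claimed for each individual graph, or under a heterogeneity bound on every agent. The rate is attained at polynomial cost when $\chi\ell\le1/128$. For larger $\chi$, our proof uses Option C, whose cost is exponential in $n$. Without Assumption 4, a factor $\kappa^{2-2/\alpha}$ separates our bounds on the noise term. In that setting, some dependence on $\kappa$ is already necessary for nonprivate stochastic gradient methods [23].

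## V. Conclusion

We determined, up to logarithmic factors, the joint cost of end-to-end privacy and Byzantine resilience in decentralized P-Ł optimization with unbounded gradients. Privacy affects the speed of convergence but contributes nothing to the limiting error bound. Two questions remain open: the optimal length of the burn-in, and an algorithm of polynomial cost that attains the rate for all $\chi\le1/16$.

## VI. Appendix

### A. Proof of Lemma 1

Consider one round, and put $d_j=\|x_j-x_i\|$ for $j\in\mathcal R$. Let $E_i$ be the sum in (3) minus $\sum_{j\in\mathcal R}w_{ij}(x_j-x_i)$. Let $a\le2b$ be the reliable weight at distance greater than $\tau_i$. Then

$$\|E_i\|\le\sum_{j\in\mathcal R:\,d_j>\tau_i}w_{ij}d_j+(b-a)\tau_i .$$

If $\tau_i>0$, minimality of $\tau_i$ shows that the reliable weight at distance at least $\tau_i$ exceeds $b$. When also $a<b$, the last term can thus be charged to reliable weight $b-a$ at distance exactly $\tau_i$. In every case, $\|E_i\|\le\sum_{j\in\mathcal R}w'_jd_j$ for some $0\le w'_j\le w_{ij}$ of total weight at most $2b$. The Cauchy–Schwarz inequality gives the estimate of [3],

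$$\|E_i\|^2\le2b\sum_{j\in\mathcal R}w_{ij}d_j^2 .$$

Translate so that $\bar x=0$, and write $D=D(x)$. Double stochasticity gives

$$Q:=\tfrac12\operatorname{av}_i\sum_{j\in\mathcal R}w_{ij}\|x_i-x_j\|^2=\operatorname{av}_i\big\langle x_i,((\mathbf I-\tilde W)x)_i\big\rangle\ge\gamma D .$$

Also $\operatorname{av}_i\|E_i\|^2\le4bQ$, and $\operatorname{av}_i\|((\mathbf I-\tilde W)x)_i\|^2\le2Q$ by Jensen's inequality. Expanding the square in (3) and using $b\le\chi\le1/16$,

$$D(x^+)\le D-\frac Q4+\frac{\sqrt{4bQD}}4+\frac{(\sqrt2+2\sqrt b)^2}{64}Q\le D-\frac Q{16}.$$

This proves the contraction. It also gives $\sqrt D-\sqrt{D(x^+)}\ge\sqrt{\gamma Q}/32$, so

$$\|\bar x^+-\bar x\|\le\tfrac14\sqrt{bQ}\le8\sqrt\chi\,\big(\sqrt D-\sqrt{D(x^+)}\big).$$

Summing over the rounds proves the second claim. ∎

### B. Proof of Lemma 2

For Option A, the left side equals $\mathcal A(z)+(1/R+\chi)n\varpi^2$, which proves the claim. For the other options, it suffices to bound $\mathbb E\operatorname{av}_i\|a_i-\mu\|^2$.

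**Option C.** Put $V=\max_{\|v\|=1}\operatorname{av}_i\langle v,y_i-\mu\rangle^2$. Apply Lemma 1 in each direction, and bound the largest remaining disagreement by the sum over $\mathcal U$. This gives

$$\operatorname{av}_i\max_{v\in\mathcal U}|o_{i,v}-\langle v,\bar y\rangle|^2\le130\chi V .$$

The net property and the definition of $a_i$ give $\|a_i-\bar y\|\le4\max_{v\in\mathcal U}|o_{i,v}-\langle v,\bar y\rangle|$.

An $R\times n$ standard Gaussian matrix has expected squared norm at most $C(R+n)$ [25]. Hence $\mathbb EV\le2\operatorname{av}_i\|z_i\|^2+C\varpi^2(1+n/R)$. The claim follows from $\mathbb E\|\bar y-\mu\|^2=\|\bar z\|^2+n\varpi^2/R$.

**Option B.** The proof has four steps.

*Step 1: the relay.* Define deterministic vectors $u_i\in\mathbb R^{\mathcal R}$, starting from the coordinate vectors. In each round, replace $u_i$ by $\sum_{j\in\mathcal R}w_{ij}u_j$ and set its entries below $b/N$ to zero.

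By induction, $q_i$ dominates the measure that places mass $u_{ij}$ at $y_j$ for each $j\in\mathcal R$. Indeed, an entry that survives belongs to an atom that survives. Each round lowers $\min_i\sum_ju_{ij}$ by at most $b+Rb/N\le2b$. After $m\le2\ell/\gamma$ rounds, therefore,

$$|q_i|\le1,\qquad\sum_ju_{ij}\ge1-\eta,\qquad u_{ij}\le(\tilde W^m)_{ij}\le\beta:=\frac1R+\frac{\chi^2}n.\tag{6}$$

Fix $i$, write $q=q_i$, and let $u\le q$ be the dominated measure. Recall that $\eta\le1/32$. Let $\Gamma$ be the largest of

$$\frac1\eta\Big\|\int(y-\mu)\,du\Big\|^2,\qquad\Big\|\int(y-\mu)(y-\mu)^\top du-\varpi^2\mathbf I\Big\|,\qquad\sup_{\substack{\|v\|=1\\0\le u'\le u,\ |u'|\le3\eta}}\int\langle v,y-\mu\rangle^2du' .$$

*Step 2: a certificate.* Let $p\le q$ have $|p|\ge1-2\eta$. Put $d=\mu(p)-\mu$ and $X=(\lambda(p)-\varpi^2)_+$. The measure $p_0=\min(p,u)$ satisfies $|u-p_0|\le2\eta$ and $|p-p_0|\le\eta$. For every unit vector $v$,

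$$\int\langle v,y-\mu\rangle^2d(p-p_0)\le(\varpi^2+X+\|d\|^2)-(\varpi^2-2\Gamma).$$

Take $v$ in the direction of $d$, and integrate $\langle v,y-\mu\rangle$ against $p=u-(u-p_0)+(p-p_0)$. By the Cauchy–Schwarz inequality,

$$(1-2\eta)\|d\|\le\sqrt{\eta\Gamma}+\sqrt{2\eta\Gamma}+\sqrt{\eta(X+2\Gamma+\|d\|^2)} .$$

Since $\eta\le1/32$, it follows that

$$\|d\|\le2\sqrt\eta\,\big(4\sqrt\Gamma+\sqrt X\big).\tag{7}$$

*Step 3: the filter.* Call $(u/q)p$ the reliable part of $p$. The remainder has mass at most $|q-u|\le\eta$.

Suppose that $X>64\Gamma$ in some pass. Then (7) gives $\|d\|^2\le9X/32$, and expanding $\varphi$ about $\mu$ gives $\int\varphi\,du\le\varpi^2+2\Gamma+2\|d\|^2$. The measure $p'$ carries at least as much of $\varphi$ as the remainder does. Hence

$$\int\varphi\,dp'\ge\lambda(p)-\int\varphi\,du\ge\frac{13}{32}X,\qquad\int\varphi\,\frac uq\,dp'\le2\Gamma+6\eta\|d\|^2\le\frac3{32}X .$$

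Thus at most half of the mass deleted in this pass is reliable.

If all passes so far are of this kind and have deleted total mass $r$, then $1-\eta-r/2\le|p|\le1-r$. This gives $r\le2\eta$ and $|p|\ge1-2\eta$, so the loop continues. Since the loop terminates, some recorded measure has $X\le64\Gamma$, and so does the selected one. By (7),

$$\|a_i-\mu\|^2\le576\,\eta\Gamma.\tag{8}$$

*Step 4: the expectation of $\Gamma$.* Write $u_j=u_{ij}$ and $n_j=\varpi g_j$. We use two Gaussian estimates.

For a fixed unit vector $v$, Bernstein's inequality [25] bounds $|\sum_ju_j(\langle v,g_j\rangle^2-1)|$ by $C(\sqrt{\beta t}+\beta t)$ with probability at least $1-2e^{-t}$. A union bound over a $1/4$-net of size at most $9^n$ gives

$$\mathbb E\Big\|\sum_ju_j(g_jg_j^\top-\mathbf I)\Big\|\le C(\sqrt{\beta n}+\beta n).\tag{9}$$

Next, let $\mathcal K$ consist of the vectors $(\sqrt{u'_j}\,c_j)_j$ with $0\le u'_j\le u_j$, $\sum_ju_j'\le3\eta$ and $\|c\|\le1$. Its radius is at most $\sqrt\beta$. Let $h_j$ be independent standard normal scalars, and take $t=2\ln(1/\eta)$. The squared Gaussian width of $\mathcal K$ is at most

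$$\mathbb E\sup_{u'}\sum_ju'_jh_j^2\le3\eta t+\mathbb E(h_1^2-t)_+\le C\eta\ln(1/\eta).$$

Put $G=\sup_{k\in\mathcal K,\|v\|=1}\sum_jk_j\langle v,g_j\rangle$. Chevet's inequality [25] states that $\mathbb EG\le C(\operatorname{width}\mathcal K+\sqrt n\operatorname{radius}\mathcal K)$. The Gaussian Poincaré inequality gives $\operatorname{Var}G\le\beta$. Therefore

$$\mathbb E\sup_{v,u'}\sum_ju'_j\langle v,g_j\rangle^2=\mathbb EG^2\le C\big(\eta\ln(1/\eta)+\beta n\big).\tag{10}$$

Put $S=\sum_ju_j\|z_j\|^2$. Independence gives

$$\mathbb E\Big\|\sum_ju_jn_j\Big\|^2\le\beta n\varpi^2,\qquad \mathbb E\Big\|\sum_ju_jz_jn_j^\top\Big\|_F^2\le\beta n\varpi^2S .$$

Insert $y_j-\mu=z_j+n_j$ into the three quantities defining $\Gamma$. Using these bounds, (9), (10), $1-|u|\le\eta$ and $\eta\sqrt{\beta n}\le\eta^2+\beta n$, we obtain

$$\eta\,\mathbb E\Gamma\le C\Big[\Big\|\sum_ju_jz_j\Big\|^2+\eta S+\varpi^2\big(\beta n+\eta^2\ln(1/\eta)\big)\Big].$$

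The last term is at most $C\Lambda^2\varpi^2$. By (6),

$$\Big\|\sum_ju_{ij}z_j\Big\|^2\le2\|(\tilde W^mz)_i\|^2+2\eta\sum_j(\tilde W^m)_{ij}\|z_j\|^2 .$$

Finally, $\operatorname{av}_i\|(\tilde W^mz)_i\|^2\le\|\bar z\|^2+\eta\operatorname{av}_i\|z_i\|^2$, because $(1-\gamma)^{2m}\le\eta$. Averaging (8) over $i$ and using double stochasticity completes the proof. ∎

### C. Proof of Lemma 3

Put $X_l=z_l-\mu$. Call sample $l$ *near* if $\|X_l\|\le\tau/2$. Let $F$ count the other samples, and put $U=B^{-1}\sum_{l\text{ near}}X_l$. A sample fails to be near with probability at most $4\omega\le1/16$. The moment bound gives

$$\|\mathbb EU\|\le2\omega\tau,\quad\mathbb E\|U-\mathbb EU\|^2\le\frac{\omega\tau^2}B,\quad\mathbb EF\le4\omega B,\quad\mathbb EF^2\le16\omega^2B^2+4\omega B.\tag{11}$$

Let $\mathcal G=\{F\le B/8,\ Z\ge-B/4\}$. Hoeffding's inequality and the Laplace tail give $\mathbb P(\mathcal G^c)\le2\pi_B$.

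On $\mathcal G$, every near sample has weight one, and the test passes. Every sample of positive weight lies within $\tau$ of a near sample, and hence within $3\tau/2$ of $\mu$. Since $Be=\sum_ls_lX_l+(B-s)e$ and $B-s\le F$,

$$\|e-U\|\le3\tau F/B\quad\text{on }\mathcal G.\tag{12}$$

Let $r$ be the $\lceil B/2\rceil$-th smallest of the $\|X_l\|$. A sample of positive weight lies within $\tau$ of more than half of the samples, and hence within $\tau+r$ of $\mu$. Thus $\|e\|\le\|\mu\|+\tau+r$ always. For $t\ge1$,

$$\mathbb P(r>t\tau)\le2^B(\omega t^{-\alpha})^{B/2}\le4^{-B}t^{-B/2},$$

so $\mathbb E(r-\tau)_+^2\le4^{-B}\tau^2$. Since $\|U\|\le\tau/2$, we get

$$\mathbb E\|e-U\|^2\mathbf 1_{\mathcal G^c}\le C\pi_B(\tau^2+\|\mu\|^2).$$

Combining this with (11) and (12) proves both claims. ∎

### D. Proof of Theorem 1

Let $\theta\in(0,1)$ be an absolute constant, fixed in Step 3. The constants in Steps 1 and 2 do not depend on it.

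Every option has $\chi\le\Lambda\le C\sqrt n$ and $1/R+\eta\le C\Lambda$. Every call of the private mean has a batch $B\ge B_*$ and a parameter $\omega\ge\chi/(\varepsilon B)$. For $C_0$ large enough in terms of $\theta$, it follows that

$$\omega\le\tfrac1{64},\qquad\pi_B\le\min\{\omega^2,\theta\chi/\kappa\},\qquad\omega_*^{2-2/\alpha}\le\theta/T^2,\qquad e^{-\gamma M_k/16}\le\theta\chi4^{-k}.\tag{13}$$

Fix an epoch $k$, and define

$$\mu_t=\nabla f(\bar x_t),\quad\Delta_t=\mathbb Ef(\bar x_t)-f^*,\quad D_t=\mathbb ED(x_t),\quad A_t=\mathbb E\,\mathcal A\big((g_{i,t}-\mu_t)_i\big),$$

$$S_k=\sigma^2\omega_k^{2-2/\alpha}+\eta\zeta^2 .$$

*Step 1: gradient errors.* In Step 2 of the algorithm, $y_i=\mu_0+z_i+n_i$ with $z_i=\nabla f_i(x_{i,0})-\mu_0+e_i$. Given the past, the errors $e_i$ are independent and satisfy Lemma 3. The masks $n_i$ are independent of them. Conditionally on the past,

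$$\mathbb E\|\bar e\|^2\le\operatorname{av}_i\|\mathbb Ee_i\|^2+R^{-1}\operatorname{av}_i\mathbb E\|e_i\|^2 .$$

Smoothness and the heterogeneity bound give

$$\|\bar z\|^2\le2L^2D(x_0)+2\|\bar e\|^2,\qquad \operatorname{av}_i\|z_i\|^2\le3\big(L^2D(x_0)+\zeta^2+\operatorname{av}_i\|e_i\|^2\big),$$

$$\mathbb E\operatorname{av}_i\|\nabla f_i(x_{i,0})\|^2\le3(L^2D_0+\zeta^2+2L\Delta_0).$$

For $\tau=\sigma\omega_k^{-1/\alpha}$, we have $\Lambda\varpi=140\tau\omega_k$ and $(1/R+\eta)/B_k\le C\omega_k$. Lemmas 2 and 3 and (13) therefore yield

$$\mathbb E\,\mathcal A\big((a_i-\mu_0)_i\big)\le C(S_k+L^2D_0+\theta\nu\Delta_0).\tag{14}$$

Let $e'_{i,t}=v_{i,t}-\nabla f_i(x_{i,t})+\nabla f_i(x_{i,0})$. This vanishes if $x_{i,t}=x_{i,0}$. Otherwise, Assumption 4 lets us apply Lemma 3 with $\omega=\omega_*$ and $\|\mu\|\le\tau$. Here $n\varpi^2=140^2\tau^2\omega_*^2$ and $1/B_*\le\omega_*$. By (13),

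$$\mathbb E\|e'_{i,t}\|^2\le C\theta L^2T^{-2}\,\mathbb E\|x_{i,t}-x_{i,0}\|^2 .$$

Put $h_{i,t}=\nabla f_i(\bar x_t)-\mu_t$ and $d_{i,t}=\nabla f_i(x_{i,t})-\nabla f_i(\bar x_t)$. Then

$$g_{i,t}-\mu_t=(a_i-\mu_0)+(h_{i,t}-h_{i,0})+(d_{i,t}-d_{i,0})+e'_{i,t}.$$

The second family has average zero, so its value of $\mathcal A$ is at most $4\chi\zeta^2$. Since $\sqrt{\mathcal A}$ is a norm,

$$A_t\le C\big(S_k+L^2D_0+L^2D_t\big)+C\theta\Big(\nu\Delta_0+\nu\Delta_t+\frac{L^2}{T^2}\mathbb E\|\bar x_t-\bar x_0\|^2\Big).\tag{15}$$

For the plain variant, (15) follows from (14) applied at time $t$. Assumption 4 is not needed for this.

*Step 2: descent.* Define $r_t$ by $\bar x_{t+1}=\bar x_t-(\mu_t+r_t)/L$. Put $Y_t=A_t+L^2D_t$ and $Y_t^*=\max_{t'<t}Y_{t'}$, with $Y_0^*=0$.

The input $\tilde x$ of the SCC rounds satisfies $\chi L^2\mathbb ED(\tilde x)\le2Y_t$. Lemma 1 and (13) give

$$\mathbb E\|r_t\|^2\le CY_t,\qquad L^2D_{t+1}\le2\theta4^{-k}Y_t.\tag{16}$$

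Smoothness gives

$$f(\bar x_{t+1})\le f(\bar x_t)-\frac{\|\mu_t\|^2}{2L}+\frac{\|r_t\|^2}{2L}.\tag{17}$$

With the P-Ł condition, this implies

$$\nu\Delta_t\le(1-1/\kappa)^t\,\nu\Delta_0+CY_t^*.\tag{18}$$

Summing (17) also gives $\sum_{t'<t}\mathbb E\|\mu_{t'}\|^2\le2L\Delta_0+CTY_t^*$. Consequently,

$$\frac{L^2}{T^2}\mathbb E\|\bar x_t-\bar x_0\|^2\le\frac2T\sum_{t'<t}\mathbb E\big(\|\mu_{t'}\|^2+\|r_{t'}\|^2\big)\le\nu\Delta_0+CY_t^* .$$

Substituting these estimates into (15), we find an absolute constant $C_1$ with

$$Y_t\le C_1\big(S_k+L^2D_0+\theta\nu\Delta_0+\theta Y_t^*\big).$$

*Step 3: contraction over epochs.* Let $\Psi_k=\nu\Delta_0+\theta^{-1/2}L^2D_0$, evaluated at the start of epoch $k$. If $C_1\theta\le1/2$, induction on $t$ gives

$$Y_t\le2C_1\big(S_k+\sqrt\theta\,\Psi_k\big),\qquad0\le t<T.\tag{19}$$

Since $(1-1/\kappa)^T\le e^{-4}$, the bounds (16), (18) and (19) give $\Psi_{k+1}\le(e^{-4}+C\sqrt\theta)\Psi_k+CS_k$. Fix $\theta$ small enough that

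$$\Psi_{k+1}\le\Psi_k/8+CS_k .$$

We have $S_{k+1}\le S_k\le2S_{k+1}$. Hence both $\Psi_{J-1}$ and $\Psi_J$ are at most $C(8^{-J}\Psi_0+S_{J-1})$.

Now $\Psi_0\le C\nu H$ and $2^J\ge K/(4K_0)$. Also $\omega_{J-1}\le8\Lambda/(\hat\varepsilon K)$, with an extra factor $T\le5\kappa$ for the plain variant. Smoothness gives $\operatorname{Gap}(x)\le f(\bar x)-f^*+LD(x)/2$, so $\mathbb E\operatorname{Gap}(x^{(J)})\le\Psi_J/\nu$. This proves (4). The consensus bound follows from (16) and (19) with $k=J-1$. ∎

### E. Proof of Theorem 2

Consider one call of the private mean on two batches that differ in one sample. The weight of each common sample changes by at most $4/B$. Thus the total weights satisfy $|s-s'|\le5$, and releasing $s+Z$ is $(\varepsilon/2,0)$-private.

Suppose first that $\min(s,s')<B/4$. On either batch, the test passes with probability at most $\frac12e^{-\varepsilon(B/4-5)/10}\le\delta$, because $B\ge B_*$. When it fails, the output has the same law on both batches. The two output laws are therefore within total variation distance $\delta$.

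Suppose next that $\min(s,s')\ge B/4$. A sample of positive weight in either batch lies within $\tau$ of more than $B/2$ of the $B-1$ common samples. Any two such samples are thus within $2\tau$ of each other.

On the union of the batches, the weight vectors differ by at most $6$ in $\ell_1$ norm. The normalized weight vectors then differ by at most $48/B$, so the weighted means differ by at most $48\tau/B$.

The Gaussian mechanism with sensitivity $\Delta$ is $(\varepsilon/2,\delta)$-private when $\varpi>2\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ [24, Theorem A.1]. The choice (2) meets this condition for $\tau>0$, and for $\tau=0$ the two means coincide. By composition, the call is $(\varepsilon,\delta)$-private.

Each sample enters exactly one call, at a predetermined position. The execution before that call does not depend on the sample. Everything afterward is a randomized function of the earlier execution, the output of the call, and the unchanged samples. Post-processing completes the proof. ∎

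### F. Proof of Theorem 3

Take $f_i(x;\xi)=\frac\nu2\|x\|^2-\langle\xi,x\rangle$. Assumptions 2 and 4 hold for all $L\ge\nu$. If the reliable sample means have average $\mu$, then $f(x)-f^*=\|\nu x-\mu\|^2/(2\nu)$.

We prove three bounds, whose maximum implies (5). The claim on $f(0)-f^*$ is immediate in each construction. Let $\mathbf e$ be a fixed unit vector.

The first two bounds use one observation. Suppose that the values of $\mu$ in two scenarios are at distance $a$. Suppose also that the executions can be coupled so that, with probability at least $3/4$, both have at most $N_b$ Byzantine agents and all messages coincide. On this event, at least $3N/4$ agents are reliable in both scenarios, so the two gaps sum to at least $3a^2/(16\nu)$. Hence one scenario, with some fixed admissible Byzantine set, has expected gap at least $a^2/(16\nu)$.

**1) Heterogeneity.** This is the argument of [5]. Give $N_b$ agents the constant sample $\zeta\sqrt{N/N_b}\,\mathbf e$, and give the others the sample $0$. In one scenario, all agents are reliable. In the other, these $N_b$ agents are Byzantine and follow the protocol. Both scenarios satisfy Assumption 3, and $a^2=N_b\zeta^2/N$. This gives the bound $c\chi\zeta^2/\nu$.

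**2) Privacy and resilience together.** We extend the manipulation idea of [15] to interactive protocols. Put

$$\lambda=\frac{N_b}{16N},\qquad\omega=\frac\lambda{2\varepsilon K},\qquad h=\frac\sigma2\,\omega^{-1/\alpha}.$$

In scenario 0, all samples are $0$ and all agents are reliable. In scenario 1, each sample is $h\mathbf e$ with probability $\omega$ and is $0$ otherwise. Assumption 3 holds, and $a=\omega h$.

Fix an agent and an environment, and let $P_0,P_1$ be the two laws of the transcript. Change the distribution of the agent's samples one at a time. By privacy, each change turns a probability $P(E)$ into at most $(1+2\varepsilon\omega)P(E)+\omega\delta$. Hence

$$P_1(E)\le e^\lambda P_0(E)+e^\lambda K\omega\delta.\tag{20}$$

For a history $\mathsf h$ of the agent's sent and received messages, let $m_0(\mathsf h)$ and $m_1(\mathsf h)$ be the products of the conditional densities of its sent messages in the two scenarios. Each density is taken with respect to the average of the two conditional laws. These functions do not depend on the environment.

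Call a history *exposed* if some prefix has $m_1>e^{2\lambda}m_0$, and let $E$ be the event of exposure. Stopping at the first exposure gives $P_0(E)\le e^{-2\lambda}P_1(E)$. With (20),

$$P_1(E)\le\frac{e^\lambda K\omega\delta}{1-e^{-\lambda}}\le\frac\delta\varepsilon.\tag{21}$$

Put $\tilde m=e^{-2\lambda}m_1\mathbf 1\{\text{not exposed}\}$ and $q=m_0-\tilde m\ge0$. In scenario 1, make each agent Byzantine independently with probability $1-e^{-2\lambda}$, before the run starts. After history $\mathsf h$, a Byzantine agent sends a message $o$ with density proportional to $q(\mathsf h,o)$. If the normalizing constant is zero, the message is arbitrary.

Compare this with an idealized execution. There, a reliable agent that is about to send an exposing message discards it and adopts the Byzantine rule permanently. By induction, a history has weight $\tilde m$ with the agent still reliable, and weight $q$ otherwise. Indeed, the weight that uses the Byzantine rule after $\mathsf h$ is

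$$q(\mathsf h)+\tilde m(\mathsf h)-\int\tilde m(\mathsf h,o)\,do=\int q(\mathsf h,o)\,do,$$

which is exactly the normalizing constant of that rule. Since $\tilde m+q=m_0$, the idealized transcript has the law of scenario 0.

The real and idealized executions agree unless a reliable agent is exposed. By (21), this has probability at most $N\delta/\varepsilon\le1/8$. By Markov's inequality, more than $N_b$ agents are Byzantine with probability at most $2\lambda N/N_b=1/8$. The observation above now gives

$$\mathbb E\operatorname{Gap}\ge\frac{\omega^2h^2}{16\nu}\ge\frac{c\sigma^2}\nu\Big(\frac\chi{\varepsilon K}\Big)^{2-2/\alpha}.$$

**3) Privacy alone.** We bound the Fisher information of the transcript, in the spirit of [22]. All agents are reliable. Put

$$\omega=\frac{\sqrt{n/N}}{\varepsilon K},\qquad h=\frac\sigma2\,\omega^{-1/\alpha},\qquad\xi=\frac h{\sqrt n}\,Y .$$

Here $Y=0$ with probability $1-\omega$. Otherwise $Y\in\{\pm1\}^n$ has independent coordinates with mean $\vartheta\in[-\frac12,\frac12]^n$. Assumption 3 holds, and $\mu=\omega h\vartheta/\sqrt n$.

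The score of one sample has coordinates $\psi_j(Y)=\mathbf 1\{Y\ne0\}(Y_j-\vartheta_j)/(1-\vartheta_j^2)$. Thus $\|\psi\|\le2\sqrt n$ and $\mathbb E[\psi\psi^\top\mid Y\ne0]\preceq\frac43\mathbf I$.

Let $\Pi$ be the transcript, and let $Y_{il}$ be the $l$-th sample of agent $i$. Define

$$Z_i=\mathbb E\Big[\sum_{l=1}^K\psi(Y_{il})\,\Big|\,\Pi\Big],\qquad I_i=\mathbb E\|Z_i\|^2 .$$

The score of $\Pi$ is $\sum_iZ_i$. Reveal the messages one at a time. The agents' data and private coins remain conditionally independent, so the martingale ending at $Z_i$ moves only when agent $i$ speaks. The $Z_i$ are therefore orthogonal, and the Fisher information of $\Pi$ has trace $\sum_iI_i$.

Fix $y\ne0$, and put $G=\langle Z_i,\psi(y)\rangle$. This is a function of $\Pi$ with $\mathbb EG=0$ and $|G|\le4Kn$. By privacy, the law of $\Pi$ given $Y_{il}=y$ and its unconditional law satisfy the inequality of Definition 1 in both directions. Applying this to the positive and negative parts of $G$ gives

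$$\mathbb E[G\mid Y_{il}=y]\le\sinh(\varepsilon)\,\mathbb E|G|+8Kn\delta .$$

The average of $\mathbb E|G|$ over the law of $Y$ given $Y\ne0$ is at most $\sqrt{4I_i/3}$. Since $I_i=\sum_l\mathbb E\langle Z_i,\psi(Y_{il})\rangle$,

$$I_i\le K\omega\big(2\varepsilon\sqrt{I_i}+8Kn\delta\big),\qquad\text{so}\qquad I_i\le4K^2\omega^2\varepsilon^2+16K^2\omega n\delta .$$

The choice of $\omega$ and the bound on $\delta$ give $\sum_iI_i\le6n$.

Give $\vartheta$ the prior density $\prod_j2\cos^2(\pi\vartheta_j)$, whose Fisher information has trace $4\pi^2n$. The multivariate van Trees inequality [26] states that every estimator satisfies

$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{n^2}{\mathbb E\sum_iI_i+4\pi^2n}\ge\frac n{46}.$$

Apply this to $\hat\vartheta=\nu\sqrt n\,x_i/(\omega h)$ for each $i$, and average. For some $\vartheta$,

$$\mathbb E\operatorname{Gap}\ge\frac{\omega^2h^2}{92\nu}\ge\frac{c\sigma^2}\nu\Big(\frac{\sqrt{n/N}}{\varepsilon K}\Big)^{2-2/\alpha}.$$

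This completes the proof. ∎
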